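# Fast Improvement Guarantees for Confounding-Robust Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system assigns each case to an algorithm or to a human expert. For systems trained on confounded data, Gao and Yin (2025) bound the regret by a worst-case empirical objective plus a remainder. A policy class of dimension $d$ contributes order $\sqrt{d/n}$ to that remainder, as it does in later guarantees based on sharp sensitivity bounds. We reduce this contribution to order $d\log(n/d)/n$ without a margin or realizability assumption. Our method trains a second policy and consults the human where the two disagree. With two treatments, free consultation and the human as baseline, the result holds for every sensitivity parameter $\Gamma>1$ and assumes nothing about the human's skill. Explicit conditions extend it to positive costs, algorithmic baselines and any number of treatments. Lower bounds show that the new policy term is minimax optimal, logarithm included. They also show that the router must pay the square-root rate, as must any learner that cannot defer.

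## 1 Introduction

Observational data on decisions are often produced by people who know more than the records show. A physician, for instance, may choose a treatment after an examination whose findings are never entered. The risk of an algorithm trained on such records can only be bounded. The physician's own risk is identified, because the records are a sample of the physician's work.

Gao and Yin (2025) build a deferral system on this asymmetry. They learn a treatment policy and a router under the marginal sensitivity model (MSM). Their main theorem bounds the true regret by the empirical worst-case regret plus the Rademacher complexities of the two classes. To certify an improvement of size $\epsilon$ with a policy class of dimension $d$, it requires order $d/\epsilon^2$ observations.

In this paper, we show that the same asymmetry also speeds up learning. A robust objective charges each algorithmic action a premium for confounding, and it charges the human none. Consulting the human where two policies disagree saves part of this premium. The saving dominates a fixed multiple of the variance of the estimated difference between the policies, so it offsets the error of choosing between them. For fixed overlap and $\Gamma$, the sample requirement becomes order $d/\epsilon+d_\Phi/\epsilon^2$ up to logarithms, where $d_\Phi\ge1$ bounds the dimension of the router class.

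Our contributions are as follows. We prove a uniform improvement guarantee that retains Gao and Yin's estimator and has a policy complexity term of order $d\log(n/d)/n$ (Theorem 1). It also applies to sharp objectives, and it yields an oracle inequality against the best policy–router pair. We prove that the MSM itself can supply the one condition this guarantee needs (Theorem 2). Finally, we give lower bounds that establish the optimal rate and show why the restrictions are needed (Theorem 3).

## 2 Related Work

**Policy Learning and Sensitivity Analysis.** The MSM is due to Tan (2006). Kallus and Zhou (2021) use it for policy learning and obtain $n^{-1/2}$ guarantees. Dorn and Guo (2023) and Dorn, Guo, and Kallus (2025) derive sharp bounds and quantile-based scores that remain valid when the quantiles are wrong. We use scores of this form. Hess et al. (2025) learn policies from sharp bounds, with a remainder linear in the Rademacher complexity. Recent work treats instruments (Olivas-Martinez and Tchetgen Tchetgen 2026) and principal strata (Park, Lu, and Yang 2026). We know of no earlier margin-free fast rate for deferral under the MSM.

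**Human-AI Collaboration.** Learning to defer was proposed by Madras, Pitassi, and Zemel (2018) and extended to bandit feedback by Gao et al. (2021). Besides Gao and Yin (2025), the closest work under hidden confounding is Ghoummaid and Shalit (2024), who construct a cost-sensitive surrogate from bounds on conditional outcomes.

**Fast Rates through Abstention.** The idea of obtaining fast rates by abstaining where two classifiers disagree is due to Bousquet and Zhivotovskiy (2021). Sawarni et al. (2025) bring it to unconfounded policy learning. Both papers stipulate that abstention earns a fixed bonus over a random guess, and both compete with rules that never abstain. Here the bonus is derived from the sensitivity model and can be arbitrarily small at individual covariates. The competitors have their own routers, and the guarantee covers every fitted system simultaneously.

Our two-step construction follows star and greedy aggregation (Audibert 2007; Dai, Rigollet, and Zhang 2012), and its analysis uses offsets (Liang, Rakhlin, and Sridharan 2015). Assumption 2 is related to stochastic exp-concavity (van Erven et al. 2015). The sparse families in our lower bound follow Massart and Nédélec (2006).

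## 3 Confounding-Robust Deferral with a Challenger

### 3.1 Problem Setup

We observe $n$ independent copies of $Z=(X,T,Y)$, with treatment $T\in\{0,\dots,m-1\}$ and risk $Y=Y(T)$. Consulting the human has a known cost $C(X)$. Assume $|Y(t)|\le B$ and $0\le C\le B$. The true and nominal propensities are

$$\pi_0(t|x,y)=\Pr(T=t\mid X=x,Y(t)=y),\qquad e_t(x)=\Pr(T=t\mid X=x).$$

We take $e_t$ as known and assume $e_t\ge\nu$. This lower bound is implied by Gao and Yin's assumption $\pi_0\ge\nu$.

**Assumption 1 (MSM).** The true weight $W_t=1/\pi_0(t|X,Y(t))$ lies in $[a_t,b_t]$, where

$$a_t=1+\Gamma^{-1}(1/e_t-1),\qquad b_t=1+\Gamma(1/e_t-1).$$

A policy $\pi$ and a router $\phi$ define a *system* $w(x)$. This is a probability vector on the treatments and the human $H$, with $w_H=\phi$ and $w_t=(1-\phi)\pi(t|\cdot)$. The baseline $w^c$ is either an algorithmic policy or the human ($w^c_H=1$). The regret is

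$$R(w)=\mathbb E\Big[(w_H-w^c_H)(Y+C)+\sum_t(w_t-w^c_t)Y(t)\Big].$$

Write $P$ and $P_n$ for population and sample means. Gao and Yin's estimator is

$$\hat R_n(\pi,\phi)=P_n[(w_H-w_H^c)(Y+C)]+\sum_t\hat\lambda_t,$$

$$\hat\lambda_t=\max_{W_i\in[a_t(X_i),b_t(X_i)]}\frac{\sum_{i:T_i=t}W_i\,(w_t-w_t^c)(X_i)\,Y_i}{\sum_{i:T_i=t}W_i},$$

with $\hat\lambda_t=0$ if no observation has $T_i=t$. For $B\ge1$, their guarantee has the form

$$R(w)\le\hat R_n(\pi,\phi)+O\Big(\frac B\nu\mathfrak R_n(\Pi)+B\,\mathfrak R_n(\Phi)+\frac B{\nu^2}\sqrt{\frac{\log(8m/\delta)}n}\Big).\tag{1}$$

Let $d_\Pi\ge1$ bound the pseudo-dimension of each class $\{\pi(t|\cdot):\pi\in\Pi\}$, and let $d_\Phi$ be the pseudo-dimension of $\Phi$. The Rademacher complexities in (1) then have worst-case orders $\sqrt{d_\Pi/n}$ and $\sqrt{d_\Phi/n}$. We assume that the classes are pointwise measurable and that minima are attained. The letter $K$ denotes constants depending only on $m$. Put

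$$V=\Gamma^2/\nu,\qquad N=n/V.$$

### 3.2 Our Method: Deferring on Disagreement

**Scores.** Fix functions $q_t:\mathcal X\to[-B,B]$ and a set $\Lambda\subseteq[-B,B]^m$. For $v=(\pi,\theta)$ with $\pi\in\Pi$ and $\theta=(\phi,\lambda)\in\Phi\times\Lambda$, define

$$\ell_v=(w_H-w_H^c)(Y+C)+\sum_t\Big\{s_t+\mathbb I(T=t)\,\omega_t\big((w_t-w_t^c)Y-s_t\big)\Big\},$$

$$s_t=\lambda_t+(w_t-w_t^c)q_t(X),\qquad \omega_t(z)=\max(a_tz,b_tz).$$

Let $L(v)=P\ell_v$ and $\hat L(v)=P_n\ell_v$. Since $\omega_t(z)\ge W_tz$ and $\mathbb E[\mathbb I(T=t)W_t\mid X,Y(t)]=1$,

$$R(w)\le L(v).\tag{2}$$

This inequality also holds for each treatment separately, conditionally on $X$. Two choices of score are of interest.

*Gao and Yin's objective.* Take $q=0$ and $\Lambda=[-B,B]^m$. The definition of $\hat\lambda_t$ gives $\sum_{i:T_i=t}\omega_t((w_t-w_t^c)Y_i-\hat\lambda_t)=0$. Hence

$$\hat L(\pi,\phi,\hat\lambda)=\hat R_n(\pi,\phi).\tag{3}$$

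*The sharp objective.* Take the human baseline and $\Lambda=\{0\}$. If $q_t$ is the $\Gamma/(1+\Gamma)$-quantile of $Y$ given $X$ and $T=t$, then $L$ uses the sharp upper bound for every treatment (Dorn, Guo, and Kallus 2025). Our results allow any fixed $q$, including one fitted on independent data.

**Merging.** Fix a *fallback* system $\beta(x)$. Two systems with the same router are merged by keeping their common mass and giving the rest to the fallback:

$$w\diamond w'=\min(w,w')+\zeta\beta,\qquad \zeta=\tfrac12\|w-w'\|_1.$$

The minimum is coordinatewise. For $m=2$, the *balanced fallback* is

$$\beta_H=\tfrac12,\qquad\beta_t=\tfrac12(1-e_t).$$

Once the human's choices are counted, it gives each treatment with probability one half.

**Assumption 2 (Deferral gain).** There is $\kappa\in(0,1]$ such that, for all $v=(\pi,\theta)$ and $v'=(\pi',\theta)$,

$$R(w\diamond w')\le\frac{L(v)+L(v')}2-\frac{\kappa}{BV}P(\ell_v-\ell_{v'})^2.$$

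Theorem 2 verifies this assumption and gives values of $\kappa$.

**The challenger.** Given $v=(\pi,\theta)$, compute

$$\pi^+\in\arg\min_{\pi'\in\Pi}\Big\{\hat L(\pi',\theta)-\frac\kappa{BV}P_n(\ell_{\pi',\theta}-\ell_{\pi,\theta})^2\Big\}.\tag{4}$$

The challenger is rewarded both for fitting the data and for differing from $\pi$. We deploy $w^\sharp(v)=w\diamond w^+$, where $w^+$ is the system of $(\pi^+,\phi)$.

### 3.3 An Illustrative Example

Consider a context with $e_0=e_1=1/2$, $C=0$ and $\Gamma=3$. Suppose the observed risk is a fair sign in each treatment group. Both treatments have worst-case risk $1/3$, as does every mixture of them. The human has risk $0$, so the balanced fallback has worst-case risk $1/6$.

The saving of $1/6$ occurs at a tie between the treatments, which is the situation that margin conditions exclude. It requires no skill. If the human is merely tossing a coin, deferral leaves the true risk unchanged and still lowers the risk that can be guaranteed.

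### 3.4 Implementation

1. Fit $v=(\pi,\phi,\lambda)$ by any method. With Gao and Yin's algorithm, take $\lambda=\hat\lambda$.
2. Solve (4) on the same data.
3. Return $w^\sharp(v)$.

The objective in (4) is a sum over observations. For deterministic policies, it is one cost-sensitive classification problem. The procedure does not use $\delta$, $d_\Pi$ or $d_\Phi$.

## 4 Theoretical Analysis

**Improvement Guarantees.** For $\delta\in(0,1)$, define

$$\varepsilon_\Pi=\frac{d_\Pi\log(3+N\kappa^2/d_\Pi)+\log(3/\delta)}{N\kappa},\qquad
\varepsilon_\Phi=\sqrt{\frac{(d_\Phi+1)\log(3\Gamma/\kappa)+\log(3/\delta)}N}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $N\kappa^2\ge d_\Phi+1$. With probability at least $1-\delta$, the following statements hold.

(a) If $\varepsilon_\Phi\le1$, then simultaneously for all $v$,

$$R(w^\sharp(v))\le\hat L(v)+KB(\varepsilon_\Pi+\varepsilon_\Phi).$$

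For Gao and Yin's objective and $v=(\pi,\phi,\hat\lambda)$, the first term is exactly $\hat R_n(\pi,\phi)$.

(b) If $\hat v$ minimizes $\hat L$, then

$$R(w^\sharp(\hat v))\le\min_vL(v)+KB(\varepsilon_\Pi+\varepsilon_\Phi).$$

(c) If $\Phi$ and $\Lambda$ are singletons, then (b) holds without the term $\varepsilon_\Phi$ and without the condition on $N$.

The dimension of the policy class does not appear in the square-root term. All proofs are in the Supplementary Materials.

**When Deferral Gains.** Write $\mathbb E_t=\mathbb E[\,\cdot\mid X,T=t]$ and $z_\pm=\max(\pm z,0)$. Define

$$\chi(z)=(\Gamma-1)z_++(1-\Gamma^{-1})z_-,\qquad D_t(X)=\inf_s\mathbb E_t\chi(Y-s).$$

The quantity $D_t$ is identified. It is positive whenever $\Gamma>1$ and the conditional outcome is not constant.

**Theorem 2.** Under Assumption 1, Assumption 2 holds in each case below. In (i) and (ii), $m=2$, the baseline is the human and the fallback is balanced. In (ii) and (iii), $\gamma\in(0,1]$ and the displayed conditions hold almost surely.

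(i) *Free consultation.* If $\Gamma>1$, $C=0$ and $q=0$, then one can take $\kappa=\nu(1-\Gamma^{-1})/8$.

(ii) *Cost below the premium.* For any $q$, one can take $\kappa=\gamma/144$ if
$$e_0e_1(D_0+D_1)-C\ge\gamma B.$$

(iii) *A skilled fallback.* Let $m$, $q$, the baseline and the fallback be arbitrary. Put $r_t=\mathbb E[Y(t)|X]$ and $r_H=\mathbb E[Y+C|X]$. One can take $\kappa=\gamma/(36m)$ if
$$\beta\cdot r\le(r_s+r_t)/2-\gamma B\quad\text{for all treatments }s\ne t.$$

For the balanced fallback, (iii) reads $r_H\le e_0r_0+e_1r_1-2\gamma B$. The human then only has to beat a coin with the same treatment frequencies. All three cases allow exact ties between treatments. Case (i) gives the following guarantee.

**Corollary 1.** Let $m=2$, $\Gamma>1$ and $C=0$, with the human as baseline. Under Assumption 1 and the sample-size conditions of Theorem 1(a), with probability at least $1-\delta$, every $(\pi,\phi)$ satisfies

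$$R(w^\sharp)\le\hat R_n(\pi,\phi)+KB\,\frac{\Gamma^3}{\Gamma-1}\cdot\frac{d_\Pi\log(3+n/d_\Pi)+\log(3/\delta)}{n\nu^2}+KB\varepsilon_\Phi.$$

For fixed $\Gamma$, the policy term $\nu^{-1}\sqrt{d_\Pi/n}$ in (1) is thus replaced by its square, up to a logarithm. With the sharp score, case (ii) and Theorem 1(c) give an $O(d_\Pi\log n/n)$ excess over the smallest sharp worst-case risk in $\Pi$. For two treatments, this is the benchmark that Hess et al. (2025) approach at the square-root rate.

**What Cannot Be Improved.** Define

$$\Psi(\gamma)=\min\Big\{\sqrt{\frac d{n\nu}},\ \frac{d\log(3+n\nu\gamma^2/d)}{n\nu\gamma}\Big\},\qquad\Psi(0)=\sqrt{\frac d{n\nu}}.$$

Call a setting *$\epsilon$-hard* if it contains classes, a cost, a nominal propensity and a finite family of laws with two properties:

- Each law satisfies Assumption 1, $\pi_0\ge\nu$ and $\min L=\min_{\Pi\times\Phi}R$.
- Every learner $\hat w$ has $\mathbb E[R(\hat w)-\min L]\ge c_0\epsilon$ under some law in the family.

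Here $c_0>0$ is absolute, and the learner may output systems outside the classes.

**Theorem 3.** Let $B=1$, $q=0$, $\Lambda=\{0\}$, $1\le\Gamma\le2$, $\nu\le1/64$, $1\le d\le n\nu$ and $0\le\gamma\le\nu(\Gamma-1)/8$. Unless stated otherwise, $m=2$ and the baseline is the human.

(a) The setting $d_\Pi\le d$, $\Phi=\{0\}$, $e_0e_1(D_0+D_1)-C=\gamma$ is $\Psi(\gamma)$-hard. With $C=0$ in place of the last condition, it is $\Psi(\nu(\Gamma-1))$-hard.

(b) Under either cost condition, the setting with a single policy and $d_\Phi\le d$ is $\Psi(0)$-hard.

(c) The setting $d_\Pi\le d$, $\Phi=\{0\}$, $C=0$ is $\Psi(0)$-hard in each of four cases: $\Gamma=1$; the learner cannot defer; $m=3$; or the baseline is a constant treatment.

Part (c), together with part (a) at $\gamma=0$, shows that Theorem 2(i) fails if its restriction on $\Gamma$, $m$, the baseline or the cost is simply dropped. It also separates human-AI teams from algorithms. In the same model, a team attains order $d\log n/n$, while every learner that acts alone incurs order $\sqrt{d/n}$.

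**Guarantees without a Gain.** For completeness, we record the square-root bound, whose proof is routine.

**Proposition 1.** Under Assumption 1, let $S=d_\Pi+d_\Phi+\log(3/\delta)$. Each of the following holds with probability at least $1-\delta$.

- The minimizer $\hat v$ of $\hat L$, deployed without merging, has regret at most $\min L+KB\sqrt{S/N}$.
- If $\pi_0\ge\nu$, then $R(w)\le\hat R_n(\pi,\phi)+KB\sqrt{S/(n\nu)}$ for all $(\pi,\phi)$.

Take the better of Proposition 1 and Theorem 1 and integrate over $\delta$. In the parameter range of Theorem 3, with $\Phi=\{0\}$, this shows that the minimax excess is $\Theta(\Psi(\gamma))$ under condition (ii) and $\Theta(\Psi(\nu(\Gamma-1)))$ under condition (i). With a learned router, the bounds match up to a factor $\sqrt{\log(3/\kappa)}$ in the router term.

Our router term depends on $\nu$, whereas the router term in (1) does not. This dependence is necessary. Read uniformly over $(\pi,\phi)$, as its proof and use require, Gao and Yin's theorem needs a correction on this point. Appendix B gives a counterexample.

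**Which Additional Instances Go to Humans.** With the balanced fallback, the deployed router is

$$\phi^\sharp=\phi+\tfrac12(1-\phi)\,|\pi(1|\cdot)-\pi^+(1|\cdot)|.$$

Gao and Yin's population rule defers when the human has lower risk. The additional term defers where a competitive challenger disputes the fitted policy.

## 5 Conclusion and Future Work

Access to the human who generated the data changes the rate of confounding-robust learning. The policy's complexity can be paid at rate $1/n$, up to a necessary logarithm, while the router's complexity remains at rate $n^{-1/2}$.

The fast guarantee applies to the merged system, which may consult the human more often than the original. We have assumed a known nominal propensity, one pool of experts and classes of finite pseudo-dimension. Cases (ii) and (iii) also require a lower bound on $\gamma$. Estimated propensities, personalized routing, the optimal dependence on large $\Gamma$ and the logarithm in the router term are left open.

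# Supplementary Materials

## A Proofs

Rescale so that $B=1$. Since $\omega_t$ is $b_t$-Lipschitz and $1\le b_t\le\Gamma/e_t$,

$$|\ell_v-\ell_{v'}|\le3b_T\big(\|w-w'\|_1+\|\lambda-\lambda'\|_1\big),\qquad|\ell_v|\le Kb_T,\tag{5}$$

$$b_T\le V,\qquad\mathbb E[b_T|X]\le m\Gamma,\qquad\mathbb E[b_T^2|X]\le mV.\tag{6}$$

Define

$$\Delta(v)=L(v)-\hat L(v),\qquad\rho(v,v')=P(\ell_v-\ell_{v'})^2/V,$$

and let $\hat\rho$ be the sample version of $\rho$. Then $\rho\le K$ and $\rho(v,v'')\le2\rho(v,v')+2\rho(v',v'')$.

### A.1 A Localized Deviation Bound

We use the following published results.

*Covering* (Haussler 1995). A $[0,1]$-valued class of pseudo-dimension $p$ has an $L_1(Q)$ $u$-net of size at most $(K/u)^p$, for every probability measure $Q$ and $u\in(0,1]$.

*Suprema* (Chernozhukov, Chetverikov, and Kato 2014, Corollary 5.1, combined with Bousquet 2002). Suppose $\mathcal F$ has an envelope $F\le M$. Suppose its $L_2(Q)$ covering numbers at radius $u\|F\|_{Q,2}$ are at most $(A/u)^p$, for all finitely supported $Q$ and $u\in(0,1]$, where $A\ge3$ and $p\ge1$. Let $\sup_f Pf^2\le\sigma^2\le PF^2$ and $l=\log(A\|F\|_{P,2}/\sigma)$. Then, with probability at least $1-\exp(-x)$,

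$$\sup_{f\in\mathcal F}|(P-P_n)f|\le K\Big(\sigma\sqrt{\frac{pl+x}n}+M\frac{pl+x}n\Big).$$

**Lemma 1.** Let $d=d_\Pi+d_\Phi+1$ and $\alpha\in(0,1]$. Put $E=d\log(3+N\alpha^2/d)+\log(3/\delta)$. With probability at least $1-\delta$, for all $v,v'$,

$$|\Delta(v)-\Delta(v')|+|\rho(v,v')-\hat\rho(v,v')|\le\alpha\rho(v,v')+\frac{KE}{N\alpha}.$$

*Proof.* The class of differences $f=\ell_v-\ell_{v'}$ has envelope $F=K(b_T+\sqrt V)$, with $F\le KV$ and $V\le PF^2\le KV$. We have

$$\|w-w'\|_1\le2|\phi-\phi'|+\sum_t|\pi(t|\cdot)-\pi'(t|\cdot)|.$$

Apply the covering bound at radius $u^2$ to each coordinate class, under the probability measure proportional to $b_T^2\,dQ$, and cover $\Lambda$ by a grid. By (5), the class of differences has covering numbers at most $(K/u)^{Kd}$ at radius $u\|F\|_{Q,2}$.

Because $|f|\le KV$, the map $f\mapsto f^2/V$ is $K$-Lipschitz and fixes zero. The class of functions $f^2/V$ therefore satisfies the same bounds, up to constants.

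Apply the bound on suprema to both classes, restricted to $\rho\le r$. With probability at least $1-2\exp(-x)$, the left side of the lemma is then at most

$$K\Big(\sqrt{\frac{r\,(d\log(3+1/r)+x)}N}+\frac{d\log(3+1/r)+x}N\Big)$$

on this set. For $r>1$, this follows from the bound for the unrestricted classes.

For $j\ge0$, take $r_j=2^jE/(N\alpha^2)$ and $x_j=\log(1/\delta)+j+2$. The failure probabilities sum to less than $\delta$. Since $r_j\ge d/(N\alpha^2)$, we have $d\log(3+1/r_j)+x_j\le(j+2)E$. The bound at level $j$ is thus at most

$$K\alpha r_0\big(\sqrt{2^j(j+2)}+j+2\big)\le\alpha r_0(2^{j-1}+K').$$

For a given pair, use the least $j$ with $\rho\le r_j$. Either $j=0$ or $2^{j-1}r_0<\rho$, and the claim follows. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 1 with $\alpha=\kappa/18$ and failure probability $\delta/3$. Denote its additive remainder by $\varepsilon$. For $z=N\kappa^2/(d_\Phi+1)\ge1$ we have $\log(3+z)\le K\sqrt z$. Hence $\varepsilon\le K(\varepsilon_\Pi+\varepsilon_\Phi)$. If $\Phi$ is a singleton, then $d\le2d_\Pi$ and $\varepsilon\le K\varepsilon_\Pi$ for every $N$.

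For $v=(\pi,\theta)$, define the deterministic quantity

$$J(v)=\sup_{v'=(\pi',\theta)}\Big\{L(v)-L(v')+\frac\kappa2\rho(v,v')\Big\}\ge0.$$

We show that merging gains $J(v)/2$ and that overfitting costs at most $J(v)/2$, up to the stated remainders.

**Step 1: The gain from merging.** Let $v^+=(\pi^+,\theta)$. For any $v'=(\pi',\theta)$, optimality in (4) and Lemma 1 give

$$L(v^+)-(\kappa+\alpha)\rho(v,v^+)\le L(v')-(\kappa-\alpha)\rho(v,v')+2\varepsilon.$$

Substitute this into Assumption 2 for the pair $(v,v^+)$. The resulting coefficient of $\rho(v,v^+)$ is $(\alpha-\kappa)/2\le0$. Therefore

$$R(w^\sharp(v))\le\tfrac12L(v)+\tfrac12L(v')-\tfrac\kappa4\rho(v,v')+\varepsilon.$$

Taking the infimum over $\pi'$ yields

$$R(w^\sharp(v))\le L(v)-J(v)/2+\varepsilon.\tag{7}$$

**Step 2: A fixed router.** Let $v^*$ minimize $L$. If $\Phi$ and $\Lambda$ are singletons, then $\kappa\rho(v,v^*)/2\le J(v)$. Lemma 1 gives $\Delta(v)-\Delta(v^*)\le J(v)/2+\varepsilon$. By (7) and $\hat L(\hat v)\le\hat L(v^*)$,

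$$R(w^\sharp(\hat v))\le\hat L(\hat v)+\Delta(v^*)+2\varepsilon\le L(v^*)+2\varepsilon.$$

This proves (c).

**Step 3: Approximating a general router.** We may assume $\varepsilon_\Phi\le1$, since otherwise (b) follows from (2) and $|R|\le3$. The best policy for a router can change abruptly with the router. We use $J(v)$ to control these changes.

Put $\operatorname{dist}(\theta,\theta')=\mathbb E|\phi-\phi'|+\|\lambda-\lambda'\|_1$. By (5) and (6), there is $G=K\Gamma\ge1$ such that, for every $\pi$,

$$\max\big\{|L(\pi,\theta)-L(\pi,\theta')|,\ \rho((\pi,\theta),(\pi,\theta'))\big\}\le\tfrac G2\operatorname{dist}(\theta,\theta').\tag{8}$$

For $k\ge1$, take a deterministic net $\Theta_k\subseteq\Phi\times\Lambda$ of radius $\kappa2^{-k}/G$. The covering bound allows

$$\log|\Theta_k|\le K(d_\Phi+1)\big(k+\log(3\Gamma/\kappa)\big)\le KkN\varepsilon_\Phi^2.$$

Pair each $\theta'\in\Theta_k$ with one minimizer of $L(\cdot,\theta')$, and call the resulting set $\mathcal V_k$. Put $\mathcal V_0=\{v^*\}$. These sets are deterministic, and their sizes do not depend on $\Pi$.

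Given $v=(\pi,\theta)$, set $v_0=v^*$. For $k\ge1$, let $v_k=(\pi_k,\theta_k)\in\mathcal V_k$ have $\theta_k$ nearest to $\theta$. Two applications of (8) and the optimality of $\pi_k$ show that $L(\pi_k,\theta)\le L(v)+\kappa2^{-k}$. The definition of $J$ then gives

$$\tfrac\kappa2\rho(v,(\pi_k,\theta))\le J(v)+\kappa2^{-k}.$$

Using (8) once more, we obtain

$$\rho(v,v_k)\le4J(v)/\kappa+5\cdot2^{-k}.\tag{9}$$

**Step 4: Chaining.** Let $k^*$ be the least $k\ge1$ with $\kappa2^{-k}\le\max\{J(v),\varepsilon_\Phi\}$. Then $k^*\le1+\log_2(1/\varepsilon_\Phi)$. By (9), $\rho(v,v_{k^*})\le(9J(v)+5\varepsilon_\Phi)/\kappa$. Lemma 1 gives

$$\Delta(v)-\Delta(v_{k^*})\le J(v)/2+\varepsilon_\Phi+\varepsilon.\tag{10}$$

For $2\le k\le k^*$, we have $J(v)<\kappa2^{-(k-1)}$. Thus (9) implies $\rho(v_{k-1},v_k)\le K2^{-k}$. This also holds for $k=1$, because $\rho\le K$.

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/3$, every $k\ge1$ and every $(v',v'')\in\mathcal V_{k-1}\times\mathcal V_k$ satisfy

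$$|\Delta(v')-\Delta(v'')|\le K\big(\sqrt{k\rho(v',v'')}\,\varepsilon_\Phi+k\varepsilon_\Phi^2\big).$$

Summing along the chain gives

$$\Delta(v_{k^*})-\Delta(v^*)\le K\varepsilon_\Phi\sum_{k\ge1}\sqrt{k2^{-k}}+K(k^*)^2\varepsilon_\Phi^2\le K\varepsilon_\Phi.$$

Together with (7) and (10), this shows that, for all $v$,

$$R(w^\sharp(v))\le\hat L(v)+\Delta(v^*)+K(\varepsilon_\Pi+\varepsilon_\Phi).$$

For (a), Bernstein's inequality gives $\Delta(v^*)\le K\varepsilon_\Phi$ with probability at least $1-\delta/3$. Uniformity in $\lambda$ permits the data-dependent choice (3). For (b), use $\hat L(\hat v)+\Delta(v^*)\le L(v^*)$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

We argue conditionally on $X$. Let $g(X)$ be the conditional version of $\frac12L(v)+\frac12L(v')-R(w\diamond w')$, and let

$$\varrho(X)=\mathbb E[(\ell_v-\ell_{v'})^2|X]/V.$$

It suffices to prove $g\ge\kappa\varrho$. By (5) and (6),

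$$\varrho\le36m\zeta^2\le36m\zeta.\tag{11}$$

If $\zeta=0$, the claim follows from (2). Assume $\zeta>0$ and put $\bar w=(w+w')/2$.

**Cases (i) and (ii).** Let $\mu_t=\mathbb E_tY$. The identity $\omega_t(z)=[z+(1-e_t)\chi(z)]/e_t$ gives

$$\mathbb E[s+\mathbb I(T=t)\omega_t(pY-s)\mid X]=p\mu_t+(1-e_t)\mathbb E_t\chi(pY-s).\tag{12}$$

Take $p=1$, apply the treatment-wise form of (2) and minimize over $s$. This yields

$$r_t\le\mu_t+(1-e_t)D_t.\tag{13}$$

With the balanced fallback, the merged system has weights

$$(w\diamond w')_H=\phi+\zeta/2,\qquad(w\diamond w')_t=\bar w_t-\zeta e_t/2\ge0.$$

Define

$$A_t=\tfrac12\mathbb E_t\chi(w_tY-s_t)+\tfrac12\mathbb E_t\chi(w_t'Y-s_t').$$

Since $\chi$ is nonnegative and positively homogeneous, $A_t\ge\bar w_tD_t$. Also $\bar w_t>0$, because $|w_t-w_t'|=\zeta$.

The human's conditional risk is exactly $e_0\mu_0+e_1\mu_1+C$. When we substitute (12) and (13) into $g$, all terms in $\mu_t$ therefore cancel. Using $D_t\le A_t/\bar w_t$ in the second line,

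$$\begin{aligned}
g&\ge\sum_t(1-e_t)\big[A_t-(\bar w_t-\zeta e_t/2)D_t\big]-\zeta C/2\\
&\ge\frac\zeta2\Big(e_0e_1\sum_t\frac{A_t}{\bar w_t}-C\Big).
\end{aligned}\tag{14}$$

In case (ii), (14) gives $g\ge\zeta\gamma/2$. By (11), this is at least $\gamma\varrho/144$.

In case (i), $s_t=s_t'=\lambda_t$. The bound $\chi(z)\ge(1-\Gamma^{-1})|z|$ and the triangle inequality give

$$A_t\ge\tfrac12(1-\Gamma^{-1})\,\zeta\,\mathbb E_t|Y|.$$

Since $\bar w_t\le1$ and $e_0e_1\ge\nu/2$, (14) implies

$$g\ge\frac{\nu(1-\Gamma^{-1})}8\,\zeta^2\sum_t\mathbb E_t|Y|.$$

On the other hand, $|\ell_v-\ell_{v'}|\le b_T\zeta|Y|$ when $q=0$. Since $e_tb_t^2\le V$ and $Y^2\le|Y|$, we get $\varrho\le\zeta^2\sum_t\mathbb E_t|Y|$. This proves (i).

**Case (iii).** Write $\bar w=\min(w,w')+\zeta(p+p')/2$, where $p=(w-w')_+/\zeta$ and $p'=(w'-w)_+/\zeta$. These are probability vectors on disjoint sets of treatments. Averaging the hypothesis over $s\sim p$ and $t\sim p'$ gives

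$$\bar w\cdot r-(w\diamond w')\cdot r\ge\gamma\zeta.$$

By (2) and (11), $g\ge\gamma\zeta\ge\gamma\varrho/(36m)$.

Corollary 1 follows from Theorem 1(a), since $N\kappa=n\nu^2(\Gamma-1)/(8\Gamma^3)$ in case (i) and $N\kappa^2\le n$. ∎

### A.4 Proof of Theorem 3

**One context.** Set $e_1=\eta=2\nu\le1/32$ and $A=\eta(1-\eta)(\Gamma-1)$. The MSM allows treatment propensities in $[\eta-g_-,\eta+g_+]$, where

$$g_-=\frac A{\eta+\Gamma(1-\eta)},\qquad g_+=\frac A{\eta\Gamma+1-\eta}.$$

Both numbers lie in $[A/2,A]$. Put $\vartheta=g_+/(g_++g_-)$, with $\vartheta=1/2$ if $\Gamma=1$.

For $|u|\le1/16$, define a law $Q_u$ as follows. Let $Y(0)=0$. Let $Y(1)$ take the values $1,-1,0$ with probabilities

$$p_+=\tfrac18+\vartheta u,\qquad p_-=\tfrac18-(1-\vartheta)u,\qquad p_0=1-p_+-p_-.$$

Assign treatment 1 with respective probabilities

$$\eta-g_-,\qquad\eta+g_+,\qquad\eta+(p_+g_--p_-g_+)/p_0.$$

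These average to $\eta$. Since $p_\pm\in[1/16,3/16]$ and $p_0\ge5/8$, the third differs from $\eta$ by at most $3A/10$. Hence Assumption 1 holds. All three lie in $[\eta/2,2\eta]$, so $\pi_0\ge\nu$.

Put

$$\gamma_*=\frac{g_++g_-}8\in\Big[\frac{\nu(\Gamma-1)}8,\frac{\nu(\Gamma-1)}2\Big],$$

so that $\gamma_*\le1/128$. The choice of $\vartheta$ makes $p_+g_-+p_-g_+=\gamma_*$ for every $u$. For $\gamma\in[0,\gamma_*]$ and $C=\gamma_*-\gamma$, the risks are

$$r_0=0,\qquad r_1=u,\qquad r_H=\eta u-\gamma.$$

The true weight is $b_1$ at $Y=1$ and $a_1$ at $Y=-1$. Thus $L=R$ for every system. By (12) and (13), we also have $u=\mu_1+e_0D_1$. Hence $e_0e_1D_1=\gamma_*$, while $D_0=0$. This verifies $e_0e_1(D_0+D_1)-C=\gamma$. The case $C=0$ corresponds to $\gamma=\gamma_*$.

Each of the three observable outcomes with $T=1$ has probability at least $\eta/32$, and that probability is $4\eta$-Lipschitz in $u$. The probability of $T=0$ is constant. Bounding the Kullback–Leibler divergence by the chi-square divergence, the observed laws satisfy

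$$\mathrm{KL}(Q_u\|Q_{u'})\le K\nu(u-u')^2.\tag{15}$$

**Many contexts.** Let $X$ be uniform on $d$ blocks of $M$ cells. Each block has one *special* cell, chosen independently and uniformly. Use $Q_{u_+}$ at special cells and $Q_{u_-}$ elsewhere.

In each case below, we choose $h>0$ with $|u_+-u_-|\le3h$ and a comparator in $\Pi\times\Phi$. They will be such that the conditional excess risk of any system over the comparator is at least

$$\tfrac h2(1-w_1)\ \text{ at ordinary cells},\qquad hw_1-\tfrac h8\ \text{ at special cells}.\tag{16}$$

Put $z=n\nu h^2/d$. By (15), two sample laws that differ in one block have divergence at most $K_0z/M$, for an absolute constant $K_0$. Let $M$ be the least integer at least $16$ with $K_0z/M\le\frac14\log M$. Then $M\le K(1+z)/\log(3+z)$.

In each block, guess the special cell by minimizing the learner's $\hat w_1$. Condition on the special cells of the other blocks. By Fano's inequality, the guess is wrong with probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac12$.

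By (16), the sum of excess risks over the block is at least $\frac h2\mathbb I(\text{wrong guess})-\frac h8$. Its expectation is at least $h/8$. Each cell has mass $1/(dM)$, so some law in the family satisfies

$$\mathbb E[R(\hat w)-\min L]\ge\frac h{8M}\ge\frac{h\log(3+z)}{K(1+z)}.\tag{17}$$

Let $h_0=\frac1{32}\sqrt{d/(n\nu)}\le1/32$. At $h=h_0$, the right side of (17) has order $\Psi(0)$.

**Part (a).** Let $\Pi$ consist of the policies that give treatment 0 at exactly one cell per block and treatment 1 elsewhere. No two cells of a block are shattered, so the dimension is at most $d$. The comparator gives treatment 0 at the special cells.

Take $h=\max(h_0,8\gamma)\le1/16$ and $u_\pm=\pm h$. At ordinary cells, $r_0-r_1=h$ and $r_H-r_1=(1-\eta)h-\gamma\ge h/2$. At special cells, $r_1-r_0=h$ and $r_H-r_0\ge-h/8$. Thus (16) holds.

Since $z\ge1/1024$, the bound (17) is at least $d\log(3+z)/(Kn\nu h)\ge c_0\Psi(\gamma)$. For $C=0$, note that $\Psi(\gamma_*)$ and $\Psi(\nu(\Gamma-1))$ agree up to absolute factors.

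**Part (b).** Let the single policy always give treatment 1. Let $\Phi$ consist of the routers that defer at exactly one cell per block. The comparator defers at the special cells.

Take $h=h_0$ and $u_\pm=(\pm h-\gamma)/(1-\eta)$. Then $|u_\pm|\le1/16$, $|u_+-u_-|\le3h$ and $r_1-r_H=\pm h$. At ordinary cells, $r_0-r_1\ge h$. At special cells, $r_0-r_H\ge-\eta h/(1-\eta)\ge-h/8$. Again (16) holds.

**Part (c).** Use the class and comparator from (a), with $C=0$, $h=h_0$ and $u_\pm=\pm h$.

- If $\Gamma=1$, then $\gamma_*=0$ and (a) applies.
- If the learner cannot defer, (16) is needed only for $w_H=0$, where it is immediate.
- For $m=3$, add $Y(2)=1$ and split the cases not given treatment 1 between treatments 0 and 2 by a fair coin. This leaves (15) unchanged. Now $r_H=\eta u-\gamma_*+(1-\eta)/2\ge0$. Every action other than treatment 1 has nonnegative risk, which gives (16).
- For the baseline that always gives treatment 1, use $Q_{-u}$ with the sign of $Y(1)$ reversed. Then $r_1=u$ and $r_H=\eta u+\gamma_*$, which gives (16). Since $w_1-w_1^c\le0$, the maximizing weights in the score are again the true weights.

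In each case $L=R$ on the class, and (17) completes the proof. ∎

### A.5 Proof of Proposition 1

For the first claim, assume $S\le N$, since it is otherwise trivial. Lemma 1 with $\alpha=\sqrt{S/N}$ gives

$$\sup_{v,v'}|\Delta(v)-\Delta(v')|\le K\sqrt{S/N}.$$

Hence $L(\hat v)\le\min L+K\sqrt{S/N}$, and (2) applies.

For the second claim, assume $S\le n\nu$, since $R$ and $\hat R_n$ are bounded. Take $q=0$ and $\Lambda=[-1,1]^m$. Define $\ell_v^\circ$ by replacing $\omega_t(z)$ with $W_tz$. Then $\ell_v^\circ\le\ell_v$ and $P\ell_v^\circ=R(w)$.

The bounds (5) and (6) hold for $\ell^\circ$ with $W_T$ in place of $b_T$ and $V=1/\nu$. Lemma 1 therefore applies to $\ell^\circ$ with $N=n\nu$. Together with Bernstein's inequality at one fixed $v$, it gives

$$\sup_v(P-P_n)\ell_v^\circ\le K\sqrt{S/(n\nu)}.$$

Evaluate at $\lambda=\hat\lambda$ and use (3). ∎

## B The Router Term Must Depend on Overlap

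With $B=1$ and zero cost, the remainder stated in Gao and Yin's Theorem 2 is

$$2\mathfrak R_n(\Phi)+\frac2\nu\mathfrak R_n(\Pi)+\Big(3+\frac6{\nu^2}\Big)\sqrt{\frac{2\log(8m/\delta)}n}.$$

Take $m=2$, $\Gamma=1$ and $e_1=\nu=1/10$. Let $X$ be uniform on $[0,1]$, let $Y(0)=0$, and let $Y(1)$ be a fair sign, with $X$, $T$ and $Y(1)$ independent. The baseline never treats, and the only policy in $\Pi$ always treats. Let $\Phi$ consist of the routers that equal 0 on at most $k=\lfloor n\nu/4\rfloor$ points and 1 elsewhere.

Every such system has regret 0. Also, $\mathfrak R_n(\Phi)\le k/n+n^{-1/2}$ and $\mathfrak R_n(\Pi)\le n^{-1/2}$. For fixed $\delta$, the stated remainder is therefore at most $\nu/2+o(1)$.

With probability tending to one, the sample contains $k$ points with $T=1$ and $Y=-1$. Choose the router that vanishes on them. If $n_1$ is the number of treated observations, then

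$$\hat R_n=P_nY+\frac kn-\frac k{n_1}\longrightarrow\frac{\nu-1}4$$

in probability. The claimed upper bound on the regret is thus at most $(3\nu-1)/4+o_P(1)$. It is negative with probability tending to one, although the regret is zero.

The gap in the original proof is its contraction step. That step bounds a weighted process indexed by $(1-\phi)\pi$ using the complexity of $\Pi$ alone. Proposition 1 gives a valid replacement for classes of finite pseudo-dimension.
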